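\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Xs}{X^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\sign}{sign}

\title{Where the Notes Resolve: A Free Energy for High-Dimensional SGD\\
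\Large Long-time dynamics with general covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behavior of streaming stochastic gradient descent (SGD) on single-index models with a general data covariance $K$, at learning rates comparable to the stability threshold. The deterministic equivalent of SGD in this regime is a system of order $d$ coupled ODEs, along which the risk need not decrease. We show that the system is nevertheless the gradient flow of an explicit free energy. This holds at every constant learning rate for squared-distance (Kaczmarz-type) losses, and at a Polyak-type learning rate for general losses. The equilibria and their stability are then read from a low-dimensional potential which involves $K$ only through its trace. Until it reaches a small risk or a large norm, SGD spends all but $O(d)$ of its first $e^{cd}$ steps near the critical points of this potential, with no assumption on the condition number of $K$. For Lipschitz phase retrieval with step-size $\eta/\tr K$, we obtain a sharp transition at $\eta=16/\pi^2$ for every such covariance. Below it, SGD recovers the signal from any bounded initialization, and we find the exact constant in the $d\log d$ recovery time. Above it, randomly initialized SGD is trapped for exponentially many steps, although the signal remains locally attracting up to $\eta=2$.
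\end{abstract}

\section{Introduction}

An algorithm for the problem $\min_X\cR(X)$ is usually understood by finding a quantity that it decreases. For gradient flow, the risk $\cR$ serves. For SGD in a large dimension $d$, run fast enough to make progress in $O(d)$ steps, the gradient noise acts at leading order and the risk can go up.

Collins-Woodfin, Paquette, Paquette and Seroussi \cite{CPPS} describe $O(d)$ steps of SGD in this regime by a system of ODEs with one block for each eigenvalue of the data covariance $K$. For noiseless problems with convex or restricted-secant losses, they show that the distance to the optimum decreases under a condition on the \emph{average} eigenvalue of $K$. We ask what survives of this principle when the loss is non-convex or the labels are noisy.
\begin{quote}
\emph{Does the system of ODEs still minimize something? If so, does the average eigenvalue alone determine the states in which SGD can settle?}
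\end{quote}
We answer both questions positively whenever the learning rate is proportional to the ratio of the risk to the second moment of the gradient. The starting point is an identity recorded in \cite[Section 2.3]{CPPS}: for Lipschitz phase retrieval, this ratio is constant.

\paragraph{Key contributions:}
\begin{itemize}
\item We find a free energy, the logarithm of the risk minus a spectrally weighted entropy, of which the ODEs are the gradient flow (Theorem \ref{thm:ode}). The number of unstable directions at an equilibrium depends on $K$ only through $\tr K$.
\item We show that the free energy controls SGD itself for exponentially many steps (Theorem \ref{thm:sgd}). The eigenvalues of $K$ may accumulate at $0$.
\item We show that $16/\pi^2$ is the sharp learning rate threshold for global recovery in Lipschitz phase retrieval, and we determine the recovery time to leading order (Theorem \ref{thm:pr}).
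\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $|\cdot|$ for norms in fixed dimension, $\ip{x,y}_K=x^TKy$, and $\|x\|_K^2=\ip{x,x}_K$. The index $i$ runs over the nonzero eigenvalues $\lambda_i$ of $K$. Constants $c,C>0$ may change from line to line. They depend only on the loss, on the constants in the assumptions, and on the tolerances fixed in the statement at hand. Throughout, $d$ is sufficiently large.

\paragraph{High-dimensional structure.}
The parameter is $X\in\R^d$, the hidden parameter is $\Xs\in\R^{d\times k}$ with $k$ fixed, and
\[
\cR(X)=\E f(x,x^\star;\xi),\qquad x=\ip{X,a},\qquad x^\star=(\Xs)^Ta .
\]
The label noise $\xi$ is a standard Gaussian vector of fixed dimension, independent of the data $a$.

\begin{assumption}[Loss]\label{ass:loss}
The function $f\ge0$ is measurable, not almost everywhere zero, and locally Lipschitz in $x$. A measurable version of $\partial_xf$ is fixed, and $\sqrt f+|\partial_xf|\le L_f(1+|x|+|x^\star|+|\xi|)$.
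\end{assumption}

\begin{assumption}[Data and parameter scaling]\label{ass:data}
We have $a\sim N(0,K)$ and $(\Xs)^TK\Xs=I_k$. For a constant $\Lambda$ independent of $d$, the quantities $\|K\|$, $d/\tr K$, $\|\Xs\|$ and $\|X_0\|$ are at most $\Lambda$.
\end{assumption}

The law of $(x,x^\star)$ is determined by the order parameters $z(X)=(m,w)$, where
\[
m=(\Xs)^TKX,\qquad w=\|X-\Xs m\|_K^2 .
\]
We also write $q=|m|^2+w=\|X\|_K^2$. Set $h(z)=\E f$ and $I(z)=\E(\partial_xf)^2$, so that $\cR(X)=h(z(X))$. On $\cU=\{w>0\}$ the vector $(x,x^\star,\xi)$ has a Gaussian density, and hence $h$ is positive and real analytic there.

\paragraph{Streaming SGD.}
Given independent samples $(a_n,\xi_n)$, the iterates are
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\frac{\gamma_n}{d}\,g_n\,a_{n+1},\qquad g_n=\partial_xf\big(\ip{X_n,a_{n+1}},(\Xs)^Ta_{n+1};\xi_{n+1}\big).
\end{equation}
We abbreviate $z_n=(m_n,w_n)=z(X_n)$.

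\begin{assumption}[Balanced learning rate]\label{ass:rate}
For all $\eps,M>0$, the function $I$ is bounded away from $0$ on $\{h\ge\eps,\ q\le M\}$. For a constant $\eta>0$,
\begin{equation}\label{eq:balance}
\gamma_n\,\frac{\tr K}{d}\,I(z_n)=2\eta\,h(z_n).
\end{equation}
\end{assumption}

If $f$ is half the squared distance from $x$ to a set, then $I=2h$, and \eqref{eq:balance} is the \emph{constant} step-size $\gamma/d=\eta/\tr K$. For other losses, \eqref{eq:balance} is a population form of the Polyak step-size. See Section \ref{sec:examples} for both cases.

With $\tau=\tr K/d$, the replacement of $(K,X,\Xs,\gamma)$ by $(K/\tau,\sqrt\tau X,\sqrt\tau\Xs,\gamma\tau)$ preserves \eqref{eq:sgd}, $z_n$ and $\eta$. \emph{From now on we assume $\tr K=d$.} The weights $\rho_i=\lambda_i/d$ then satisfy
\begin{equation}\label{eq:rho}
\textstyle\sum_i\rho_i=1,\qquad \sum_i\rho_i/\lambda_i\le1 .
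\end{equation}

\paragraph{A free energy for the deterministic equivalent.}
Put $\alpha=2\partial_wh$ and $\beta=\alpha m-\partial_mh$, so that $\nabla\cR(X)=K(\alpha X-\Xs\beta)$. We measure time by the accumulated step-size. The ODEs of \cite{CPPS} can then be written as
\begin{equation}\label{eq:ode}
\dot Y=-K(\alpha Y-\Xs\beta),\qquad \dot v_i=2\lambda_i(\eta h-\alpha v_i),\qquad Y(0)=X_0,\quad v(0)=0 .
\end{equation}
The coefficients $\alpha,\beta,h$ are evaluated at
\[
z(Y,v)=z(Y)+(0,\bar v),\qquad \bar v=\textstyle\sum_i\rho_iv_i .
\]
Here $Y$ represents the mean of the iterate, and $v_i/d$ its variance along the $i$-th eigenvector. In the eigenbasis of $K$, the blocks used in \cite{CPPS} are $B_{11,i}=dY_i^2+v_i$ and $B_{12,i}=dY_i\Xs_i$, and their noise term $\gamma\lambda_iI$ has become $2\eta\lambda_ih$ by \eqref{eq:balance}.

We define the \emph{free energy} $F$ and the \emph{potential} $\Phi$ by
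\begin{equation}\label{eq:F}
F(Y,v)=\log h(z(Y,v))-\frac\eta2\sum_i\rho_i\log v_i,\qquad
\Phi(m,w)=\log h(m,w)-\frac\eta2\log w .
\end{equation}
The potential depends on $K$ only through $\eta$. Let $\Crit\Phi$ be the set of its critical points in $\cU$.

\begin{theorem}[Gradient structure]\label{thm:ode}
Suppose Assumptions \ref{ass:loss} and \ref{ass:data} hold, $K\succ0$, and $\eta>0$.
\begin{enumerate}
\item[(a)] In the coordinates $(Y,\sqrt{v/d})$ on $\{v>0\}$, the vector field of \eqref{eq:ode} is $-h\nabla F$. Moreover, $F\ge\Phi(z(Y,v))$.
\item[(b)] The equilibria are the points $Y=\Xs m$, $v_i\equiv w$, with $(m,w)\in\Crit\Phi$. The linearization at such a point has real spectrum. Its numbers of positive and of zero eigenvalues equal the numbers of negative and of zero eigenvalues of $\nabla^2\Phi(m,w)$.
\item[(c)] Every solution whose order parameters stay in a compact subset of $\cU$ converges to an equilibrium.
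\end{enumerate}
\end{theorem}

Thus the effective objective is $\cR/w^{\eta/2}$, the risk divided by a power of the distance to the span of $\Xs$. The shape of the spectrum affects the trajectory, but it cannot destabilize a nondegenerate equilibrium or create a cycle.

\paragraph{SGD over exponentially long times.}
The next result concerns the iterates themselves. It allows $K$ to be singular or arbitrarily ill-conditioned.

\begin{theorem}[Long-time behavior of SGD]\label{thm:sgd}
Suppose Assumptions \ref{ass:loss}, \ref{ass:data} and \ref{ass:rate} hold, and fix $\eps,M>0$. Let $\vartheta$ be the first $n$ for which $\cR(X_n)<\eps$ or $\|X_n\|_K^2>M$. With probability at least $1-e^{-cd}$,
\[
\#\big\{n\le\vartheta\wedge e^{cd}:\ \dist(z_n,\Crit\Phi)>\eps\big\}\le Cd .
\]
If $\Phi\to\infty$ as $q\to\infty$, then $M$ can be chosen, independently of $d$ and $K$, so that on the same event $\|X_n\|_K^2\le M$ for all $n\le\vartheta\wedge e^{cd}$.
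\end{theorem}

\subsection{A sharp learning rate threshold for phase retrieval}

Take $k=1$, $f=\frac12(|x|-|x^\star|)^2$, and the constant step-size $\eta/\tr K$ with $0<\eta<2$. Let $r_\circ$ be the positive root of
\begin{equation}\label{eq:root}
(2-\eta)r^2-\tfrac4\pi(1-\eta)r-\eta=0 .
\end{equation}
The point $z_\circ=(0,r_\circ^2)$ is an equilibrium with no correlation to the signal. Define
\begin{equation}\label{eq:L}
b_\circ=\frac{2}{\pi r_\circ},\qquad \alpha_\circ=1-b_\circ,\qquad L=b_\circ K\Xs(\Xs)^TK-\alpha_\circ K,\qquad \kappa=\lambda_{\max}(L).
\end{equation}
Let $N_\eps$ be the first $n$ with $\cR(X_n)<\eps$. The risk is comparable to $\min_\pm\|X\pm\Xs\|_K^2$ (Proposition \ref{prop:crit}), so $N_\eps$ is a recovery time. By \emph{random initialization} we mean $X_0\sim N(0,\sigma^2I_d/d)$ with $\sigma>0$ fixed.

\begin{theorem}[Threshold and recovery time]\label{thm:pr}
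Fix $\eps\in(0,1/4)$ and $\iota>0$. The following limits as $d\to\infty$ are uniform over Assumption \ref{ass:data}.
\begin{enumerate}
\item[(a)] Let $\eta<16/\pi^2$. Then $c\le\kappa\le C$. From every initialization, with probability tending to $1$,
\[
N_\eps\le(1+\iota)\frac{d\log d}{2\eta\kappa}.
\]
From random initialization, also $N_\eps\ge(1-\iota)\frac{d\log d}{2\eta\kappa}$ with probability tending to $1$.
\item[(b)] Let $16/\pi^2<\eta<2$. From random initialization, with probability tending to $1$, we have $|z_n-z_\circ|\le\eps$ for all $Cd\le n\le e^{cd}$.
\item[(c)] Let $\eta<2$, and suppose in addition that $K\succeq I_d/\Lambda$. If $\cR(X_0)\le\eps$, then with probability at least $1-C\sqrt\eps$ we have $\min_\pm\|X_n\pm\Xs\|^2\le\sqrt\eps\,e^{-cn/d}$ for all $n$. Here $c,C$ do not depend on $\eps$.
\end{enumerate}
\end{theorem}

Between $16/\pi^2\approx1.62$ and $2$, a warm start therefore succeeds and a random start fails. The threshold depends only on the trace, while the recovery time sees the spectrum through $\kappa$. For $K=I_d$ and the Kaczmarz step $\eta=1$, we get $\kappa=4/\pi-1$ and $N_\eps\sim\frac{\pi}{8-2\pi}\,d\log d$.

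\begin{remark}[Scope]
We make no claim about constant learning rates when $I$ is not proportional to $h$, about students with more than one index, or about the critical value $\eta=16/\pi^2$.
\end{remark}

\subsection{Related work}

\paragraph{Limit theory.}
Order parameter equations for identity covariance go back to Saad and Solla \cite{SS}, with proofs in \cite{Goldt,BGJ}. The second of these papers emphasizes that the limit departs from gradient flow on the risk. For general covariance the equations were proposed in \cite{YO} and proved in \cite{CPPS}. Recent extensions to multi-pass algorithms \cite{FW,NI} also concern bounded time horizons. For least squares the dynamics reduce to a linear Volterra equation, and the average eigenvalue is known to give the exact convergence threshold \cite{PLPP}. Theorems \ref{thm:ode} and \ref{thm:sgd} are nonlinear counterparts of that fact. Deterministic equivalents for adaptive learning rates are developed in \cite{HighLine}.

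\paragraph{Free energies for SGD.}
Energy minus entropy is the classical Lyapunov functional of a reversible diffusion \cite{JKO}, and it was proposed for SGD in \cite{CS}. The closest idea to ours is due to Mori, Ziyin, Liu and Ueda \cite{Mori}. When the noise is proportional to the loss, they change time to obtain a diffusion driven by the \emph{logarithm} of the loss. They work near a minimum, under a decoupling approximation. In our setting the time-changed diffusion has identity mobility and noise covariance proportional to $K$, so its eigendirections sit at different temperatures. The weights $\rho_i$ in \eqref{eq:F} compensate for this globally. Our use of Sard's theorem follows the theory of stochastic approximation \cite{Benaim}.

\paragraph{Phase retrieval.}
Li, Gu and Lu \cite{LGL} derived the isotropic limit of the Kaczmarz method. Tan and Vershynin \cite{TV} proved recovery from any initialization in $O(d\log d)$ steps, with probability $0.8-o(1)$, for isotropic data and for $\eta$ small or equal to $1$. For $K=I_d$, the local escape condition $r_\circ<4/\pi$ appears in \cite[Section 2.3]{CPPS}, where it is checked for small learning rates. Theorem \ref{thm:pr} shows that this condition decides global recovery for every covariance in Assumption \ref{ass:data}. Exit times for the isotropic quartic loss are studied in \cite{AKLS}. With anisotropic data, \cite{BMI} gives sample complexity bounds for SGD on single-index models, and \cite{BLMI} analyzes gradient flow on the quartic loss. Logarithmic exit times from a saddle are classical for diffusions in fixed dimension \cite{Kifer}, and our comparison of two runs near a saddle adapts an idea from \cite{Jin}.

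\paragraph{Outline of the paper.}
Section \ref{sec:examples} gives examples, and Section \ref{sec:prelim} collects tools and a priori bounds. Section \ref{sec:free} proves Theorem \ref{thm:ode} and extends the free energy inequality to approximate solutions. Section \ref{sec:approx} shows that SGD generates an approximate solution, which gives Theorem \ref{thm:sgd}. Section \ref{sec:opt} proves Theorem \ref{thm:pr}. Appendix \ref{sec:app} finds the critical points for phase retrieval.

\section{Examples}\label{sec:examples}

\subsection{Squared-distance losses}
Suppose that each sample asks $x$ to lie in a nonempty closed set $S(x^\star,\xi)\subset\R$, whose distance from $0$ grows at most linearly. Let $f=\frac12\dist(x,S)^2$. We take $\partial_xf=x-\Pi_S(x)$, where $\Pi_S$ is a measurable choice of nearest point. Then $(\partial_xf)^2=2f$, so every constant learning rate is balanced.

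A single point gives least squares, and a half-line gives the squared hinge loss. An interval gives quantized measurements, two points give phase retrieval, and a shifted lattice gives measurements modulo a period. If $S\subset[-y,y]$ with $\E y^2<\infty$, then $h\ge q/4-C$. In that case $\Phi\to\infty$ as $q\to\infty$ whenever $\eta<2$.

For least squares with noise variance $\varsigma^2>0$, we have $2h=(m-1)^2+w+\varsigma^2$. When $\eta<2$, the only critical point of $\Phi$ is the familiar $m=1$, $w=\eta\varsigma^2/(2-\eta)$.

\subsection{General losses with the Polyak step-size}
We have $\E\|g_na_{n+1}\|^2=I\tr K+O(1)$ for a fixed iterate. To leading order, \eqref{eq:balance} therefore sets the step-size to $2\eta$ times the risk divided by the mean squared norm of the stochastic gradient. This is a population version of Polyak's rule \cite{Polyak}. The lower bound in Assumption \ref{ass:rate} holds if $h$ and $I$ are continuous on $\{w\ge0\}$ and $I$ vanishes only where $h$ does. Examples are binary logistic regression with the KL loss of \cite[Section 2.2]{CPPS}, and a $\tanh$ neuron with squared loss.

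\subsection{Lipschitz phase retrieval}
Here $\partial_xf=x-\sign(x)|x^\star|$, with $\sign(0)=1$. Write $m=r\sin\phi$ and $\sqrt w=r\cos\phi$. The formula for the risk in \cite[Section 2.3]{CPPS} becomes
\begin{equation}\label{eq:pr}
h=\tfrac12(r^2+1)-r\psi(\phi),\qquad \psi(\phi)=\tfrac2\pi(\phi\sin\phi+\cos\phi).
\end{equation}
Differentiating gives
\begin{equation}\label{eq:prab}
\alpha=1-\frac{2\sqrt w}{\pi(m^2+w)},\qquad \beta=\frac2\pi\arctan\frac{m}{\sqrt w}.
\end{equation}
Thus $h$ and $\alpha$ are even in $m$, and $\beta=b(z)m$ for a smooth function $b$ on $\cU$. At $z_\circ$ we have $\alpha=\alpha_\circ$ and $b=b_\circ$.

\begin{proposition}[Landscape of the potential]\label{prop:crit}
Let $0<\eta<2$. Then $\Phi\to\infty$ as $q\to\infty$, the only critical point with $m=0$ is $z_\circ$, and $\alpha_\circ>0$.
\begin{enumerate}
\item[(a)] If $\eta<16/\pi^2$, then $z_\circ$ is the only critical point. It is a nondegenerate saddle, and $b_\circ>\alpha_\circ$.
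\item[(b)] If $\eta>16/\pi^2$, then $z_\circ$ is a nondegenerate local minimum, and there are exactly two other critical points.
\end{enumerate}
Moreover, $(1-\frac2\pi)\min_\pm\|X\pm\Xs\|_K^2\le2\cR(X)\le\min_\pm\|X\pm\Xs\|_K^2$ for all $X$.
\end{proposition}

The proof is in Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Time scale and concentration}
Let $\cF_n$ be generated by $X_0$ and the first $n$ samples, and let $\E_n$ be the corresponding conditional expectation. Set
\[
s_n=\gamma_n/d,\qquad t_n=\textstyle\sum_{j<n}s_j,\qquad \zeta_n=g_na_{n+1}-\E_n[g_na_{n+1}].
\]
If $w_n>0$, then $\E_n[g_na_{n+1}]=\nabla\cR(X_n)$ by dominated convergence. For $n<\vartheta$, the variable $g_n$ is conditionally subgaussian with norm at most $C$. Hence, for $\cF_n$-measurable $y$,
\begin{equation}\label{eq:basic}
c/d\le s_n\le C/d,\qquad s_n^2I(z_n)=2\eta s_nh(z_n)/d,\qquad \|\ip{y,\zeta_n}\|_{\psi_1}\le C\|y\|_K .
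\end{equation}
Here $\|\cdot\|_{\psi_1}$ is the conditional subexponential norm.

We use two standard inequalities; see \cite{Vershynin}. The Hanson--Wright inequality gives, for $\|P\|\le C$,
\begin{equation}\label{eq:HW}
\Pr\big(|a^TPa-\tr(PK)|>d/4\big)\le2e^{-cd}.
\end{equation}
Next, let $D_j$ be martingale differences with predictable bounds $\|D_j\|_{\psi_1}\le\sigma_j$. Suppose that $\sigma_j\le C/d$ and $\sum_j\sigma_j^2\le C/d$ almost surely. The exponential supermartingale behind Bernstein's inequality shows that $D^*=\sup_n|\sum_{j<n}D_j|$ satisfies
\begin{equation}\label{eq:bern}
\Pr(D^*>x)\le2e^{-cd\min(x,x^2)},\qquad \|D^*\|_{L^p}\le C\sqrt{p/d}\quad(1\le p\le d).
\end{equation}

\subsection{A priori bounds}
Increasing $M$ only strengthens the first claim of Theorem \ref{thm:sgd}, so we assume $M\ge M_0:=\Lambda(\Lambda^2+1)$. The noise of SGD keeps the iterates away from the boundary of $\cU$.

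\begin{lemma}\label{lem:apriori}
There are $\theta\in(0,1]$, independent of $M$, and $w_*>0$ such that the following hold with probability at least $1-e^{-cd}$. Put $n_*=\lfloor\theta d\rfloor$.
\begin{enumerate}
\item[(a)] We have $\|X_n\|^2\le\Lambda^2+1$, and hence $\|X_n\|_K^2\le M_0$, for $n\le\vartheta\wedge n_*$.
\item[(b)] We have $w_n\ge w_*$ for $n_*\le n\le\vartheta\wedge e^{cd}$. If $w_0\ge1/\Lambda$, this holds for all $n\le\vartheta\wedge e^{cd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=K-K\Xs(\Xs)^TK$. Then $w(X)=X^TPX$, $\|PX\|_K^2\le\Lambda^2w(X)$, and
\[
\tr(PK)\ge\tr K^2-k\Lambda^2\ge d-k\Lambda^2 .
\]
By \eqref{eq:HW}, we may discard the event that one of the first $e^{cd}$ samples has $\|a\|^2>2d$ or $a^TPa<d/2$.

(a) Stop also when $\|X_n\|^2>\Lambda^2+1$. Before stopping, the increment of $\|X_n\|^2$ is at most $Cd^{-1}(|g_n\ip{X_n,a_{n+1}}|+g_n^2)$, with constants that involve $M_0$ but not $M$. Over $n_*$ steps, the compensator of these bounds is at most $C\theta$, which is at most $1/2$ for small $\theta$. By \eqref{eq:bern}, their martingale part is at most $1/2$ with the required probability.

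(b) For $n<\vartheta$ we have
\[
w_{n+1}-w_n\ge V_n:=-2s_ng_n\ip{a_{n+1},PX_n}+\tfrac d2s_n^2g_n^2,\qquad
\E_nV_n\ge s_n\big(\eta\eps-2\Lambda\sqrt{I(z_n)w_n}\big).
\]
So there are $w'\in(0,1/\Lambda)$ and $c_1>0$ such that $\E_nV_n\ge c_1/d$ when $w_n\le w'$. In all cases $\E_nV_n\ge-C/d$. Put $w_*=\frac13\min(w',c_1\theta)$. By \eqref{eq:bern} and a union bound, the sum of $V_j-\E_jV_j$ is at least $-w_*$ on every window of at most $n_*$ steps before $\vartheta\wedge e^{cd}$.

Given $n$, consider the indices $j\ge0$ in $[n-n_*,n)$. If one of them has $w_j>w'$, we sum from the last such index and get $w_n\ge w'-C/d-w_*\ge w_*$. Otherwise, under either hypothesis of (b), the window has full length, and $w_n\ge c_1n_*/d-w_*\ge w_*$.
\end{proof}

Apply the lemma with $M=M_0$ and restart SGD at step $n_*$, unless it has already stopped. This costs $O(d)$ steps and enlarges $\Lambda$ by an amount independent of $M$. \emph{In the proofs of Theorem \ref{thm:sgd} and of the upper bound in Theorem \ref{thm:pr}(a), we may therefore assume $w_0\ge1/\Lambda$.}

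A second application of the lemma with $M=M_0$ then gives a constant $t_*\in(0,1]$ and a compact subset of $\cU$, both independent of $M$, with the following property. With probability at least $1-e^{-cd}$, all $z_n$ with $n\le\vartheta$ and $t_n\le t_*$ lie in this set and have $q\le M_0$.

\section{The free energy}\label{sec:free}

\subsection{Exact solutions}
With all coefficients evaluated at $z=z(Y,v)$, define
\[
H=K(\alpha Y-\Xs\beta),\qquad e_i=\eta h-\alpha v_i .
\]
The chain rule gives $\nabla_Yh=H$ and $\partial_{v_i}h=\rho_i\alpha/2$. Therefore
\begin{equation}\label{eq:gradF}
\nabla_YF=\frac Hh,\qquad \partial_{v_i}F=-\frac{\rho_ie_i}{2hv_i}.
\end{equation}
Along \eqref{eq:ode} we obtain $\dot F=-\cD/h$, where the \emph{dissipation} is
\[
\cD=\|H\|^2+\sum_i\rho_i\lambda_i\frac{e_i^2}{v_i}.
\]

\begin{proof}[Proof of Theorem \ref{thm:ode}]
(a) By \eqref{eq:gradF}, we have $\dot Y=-h\nabla_YF$ and $\dot v_i=-4hdv_i\,\partial_{v_i}F$. This is the first claim after the change of variables. Jensen's inequality gives $\sum\rho_i\log v_i\le\log\bar v\le\log w$, which is the second.

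(b) At an equilibrium, $\alpha v_i=\eta h>0$ and $\alpha Y=\Xs\beta$. So it lies on $\Sigma=\{Y=\Xs m,\ v_i\equiv w\}$, which $z$ maps diffeomorphically onto $\cU$. The nonnegative function $F-\Phi\circ z$ vanishes on $\Sigma$, and hence so does its gradient. It follows that a point of $\Sigma$ is critical for $F$ exactly when its image is critical for $\Phi$.

At such a point, split the tangent space as $T\Sigma\oplus\ker Dz$. The kernel consists of the $(y,u)$ with $(\Xs)^TKy=0$ and $\sum\rho_iu_i=0$. The Hessian of $\Phi\circ z$ annihilates $\ker Dz$ and equals $\nabla^2\Phi$ on $T\Sigma$. The Hessian of $F-\Phi\circ z$ annihilates $T\Sigma$. On $\ker Dz$ it is the positive definite form
\[
\frac{\eta}{w}\|y\|_K^2+\frac{\eta}{2w^2}\sum_i\rho_iu_i^2 .
\]
Thus $\nabla^2F$ and $\nabla^2\Phi$ have the same index and nullity. In the coordinates of (a), the linearization is the symmetric matrix $-h\nabla^2F$.

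(c) Since $K\succ0$ and $q$ is bounded, $Y$ and $v$ are bounded. Since $F$ decreases for $t>0$ and $h\ge c$, each $v_i$ is bounded below for $t\ge1$. After a time change with speed bounded above and below, we have a precompact trajectory of the gradient flow of a real analytic function. Every such trajectory converges, by \L ojasiewicz's theorem \cite{Loj}.
\end{proof}

\subsection{Approximate solutions and fading memory}
From here on $K$ may be singular. We say that $(Y,v)$ is \emph{driven by} a right-continuous step function $\tilde z(t)\in\cU$ if it solves \eqref{eq:ode} with $\alpha,\beta,h$ evaluated at $\tilde z(t)$. We write $\tilde\alpha,\tilde\beta,\tilde h$ for these values, and we set $z(t)=z(Y(t),v(t))$. The quantities $F,H,e_i,\cD$ are still evaluated at $z(t)$.

\begin{definition}[$\delta$-approximate solution]
Let $\cC\subset\cU$ be compact. A driven pair $(Y,v)$ is a $\delta$-approximate solution in $\cC$ on $[0,T]$ if $z(t),\tilde z(t)\in\cC$ and $|z(t)-\tilde z(t)|\le\delta$ for all $t\le T$.
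\end{definition}

In this section the constants may depend on $\cC$, but never on $T$. With $A_t=\int_0^t\tilde\alpha$, a driven pair is given by
\begin{equation}\label{eq:duhamel}
v_i(t)=2\eta\lambda_i\int_0^te^{-2\lambda_i(A_t-A_u)}\tilde h(u)\dif u,\qquad
Y(t)=e^{-A_tK}X_0+\int_0^tKe^{-(A_t-A_u)K}\Xs\tilde\beta(u)\dif u .
\end{equation}
For a non-convex loss, $\alpha$ can be negative. The next lemma says that it must be positive on average, since otherwise the noise would accumulate.

\begin{lemma}[Fading memory]\label{lem:memory}
Let $(Y,v)$ be driven by a path in $\cC$, and suppose that $\bar v\le M'$ on $[0,T]$. Then, with constants depending on $M'$, for $0\le u\le t\le T$,
\begin{equation}\label{eq:memory}
A_t-A_u\ge c(t-u)-C,\qquad c\lambda_i\min(t,1)\le v_i(t)\le C .
\end{equation}
Moreover, $Y(t)$ is a sum of $k+1$ vectors $\varphi(K)y$, where $y$ is $X_0$ or a column of $\Xs$, and $|\varphi(\lambda)|+|\lambda\varphi'(\lambda)|\le C$ on $[0,\Lambda]$. In particular, $\|Y(t)\|\le C$.
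\end{lemma}

\begin{proof}
Since $A$ is Lipschitz, it suffices to prove the first bound for $1\le u\le t$. The eigenvalues below $1/2$ have $\rho$-mass at most $1/2$. So for each $t$ there is an $i$ with $\lambda_i\ge1/2$ and $v_i(t)\le2M'$. For this index, \eqref{eq:duhamel} gives
\[
\int_0^te^{-2\lambda_i(A_t-A_u)}\dif u\le C .
\]
Restricting the integral to an interval of length one shows that $A_t-A_u\ge-C$ for all $u\le t$. We may then replace $\lambda_i$ by $\Lambda$ in the last display, at the cost of a constant.

Thus $J(t)=\int_0^te^{2\Lambda A_u}\dif u$ satisfies $J\le C_1J'$ on $[1,T]$. Also $J\ge cJ'$ there, because $A$ is Lipschitz. Hence
\[
C_1J'(t)\ge J(t)\ge e^{(t-u)/C_1}J(u)\ge c\,e^{(t-u)/C_1}J'(u),
\]
and taking logarithms gives the first bound. The other claims follow from \eqref{eq:duhamel}. For the upper bounds, use $\int_0^\infty\lambda e^{-c\lambda u}\dif u=1/c$ and $(1+|x|)e^{-x}\le Ce^{-x/2}$ for $x\ge-C$. For the lower bound on $v_i$, keep only the last $\min(t,1)$ units of time.
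\end{proof}

\subsection{Dissipation along approximate solutions}
It is convenient to have a version of the dissipation which is Lipschitz in time. Put
\[
G=\|H\|^2+\textstyle\sum_i\rho_i\lambda_ie_i^2 .
\]

\begin{lemma}\label{lem:diss}
Along an approximate solution, $z(t)$ and $G(t)$ are $C$-Lipschitz. For $t>0$,
\[
|\nabla\Phi(z)|^2\le CG\le C'\cD,\qquad\text{and}\qquad 0\le F-\Phi(z)\le C\sqrt{\cD}\quad\text{whenever }\cD\le c .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:memory}, $Y$, the $v_i$ and their time derivatives are uniformly bounded. This gives the Lipschitz claims and $G\le C\cD$. Put $Y_\perp=Y-\Xs m$, which is also bounded. Direct computation gives
\[
\partial_m\Phi=\frac{(\Xs)^TH}{h},\qquad
2hw\,\partial_w\Phi=\alpha w-\eta h=\ip{Y_\perp,H}-\sum_i\rho_ie_i .
\]
By Cauchy--Schwarz and \eqref{eq:rho}, $|\sum\rho_ie_i|\le\sqrt G$. This proves the bound on $\nabla\Phi$.

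The inequality $F\ge\Phi(z)$ always holds, by Jensen's inequality. Now let $\cD\le c$. Since $\alpha\bar v=\eta h-\sum\rho_ie_i$, we have $\alpha\ge c$. So $v^*=\eta h/\alpha$ lies in $[c,C]$, and $|w-v^*|\le C\sqrt\cD$. Use $e_i=\alpha(v^*-v_i)$, the inequality $|\log x|\le|x-1|/\sqrt x$, and \eqref{eq:rho} to get
\[
\sum_i\rho_i\Big|\log\frac{v_i}{v^*}\Big|\le\Big(\sum_i\rho_i\lambda_i\frac{(v_i-v^*)^2}{v_iv^*}\Big)^{1/2}\le C\sqrt\cD .
\]
The claim follows, because $F-\Phi=\frac\eta2(\log w-\sum\rho_i\log v_i)$.
\end{proof}

\begin{proposition}[Stability of the free energy inequality]\label{prop:stab}
A $\delta$-approximate solution on $[0,T]$, with $T\ge t_*$, satisfies $F(t_*)\le C$, $F\ge-C$, and
\begin{equation}\label{eq:Fdot}
\dot F\le-c\,\cD+C\delta^2\qquad\text{on }[t_*,T),
\end{equation}
where $\dot F$ is the right derivative. For every $\iota>0$, the following hold once $\delta\le\delta_0(\iota)$.
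\begin{enumerate}
\item[(a)] $F(t)\le F(u)+\iota$ for all $t_*\le u\le t\le T$.
\item[(b)] The set of $t\le T$ with $\dist(z(t),\Crit\Phi)>\iota$ has measure at most $C(\iota)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $v_i\ge c\lambda_i$ for $t\ge t_*$. Also $\sum\rho_i\log(1/\lambda_i)\le0$, by Jensen's inequality and \eqref{eq:rho}. Hence $F(t_*)\le C$. The lower bound follows from $F\ge\min_\cC\Phi$. Next, $\dot Y=-H+O(\delta)$ and $\dot v_i=2\lambda_i(e_i+O(\delta))$. By \eqref{eq:gradF} and Young's inequality,
\[
h\dot F\le-\tfrac12\cD+C\delta^2\big(1+\textstyle\sum_i\rho_i\lambda_i/v_i\big),
\]
which gives \eqref{eq:Fdot}.

(a) The compact set $\Phi(\cC\cap\Crit\Phi)$ has measure zero, by Sard's theorem for the smooth function $\Phi$. Choose an open neighborhood $O$ of it with measure at most $\iota$. By Lemma \ref{lem:diss} and compactness, there is $c_0>0$ such that $\cD\le c_0$ implies $F\in O$. For small $\delta$, \eqref{eq:Fdot} then gives $\dot F<0$ whenever $F\notin O$. So $F$ cannot cross upward any level outside $O$. If $F(t)>F(u)$, the interval $(F(u),F(t))$ must therefore lie in $O$.

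(b) At a time $t$ in this set, $G(t)\ge c_1(\iota)$, by compactness and Lemma \ref{lem:diss}. So $G\ge c_1/2$ on an interval $[t,t+c_2]$. If this interval lies in $[t_*,T]$ and $\delta$ is small, $F$ drops across it by at least some $c_3(\iota)$. By (a), we can arrange that $F$ rises by at most $c_3/2$ between consecutive disjoint intervals of this kind. The bounds $F(t_*)\le C$ and $F\ge-C$ limit their number to $C/c_3$.
\end{proof}

\section{SGD is an approximate solution}\label{sec:approx}

Assume $w_0\ge1/\Lambda$. Let $\vartheta'$ be the minimum of $\vartheta$ and the first $n$ with $w_n<w_*$. On $[0,t_{\vartheta'}]$, let $(Y,v)$ be driven by the order parameters of SGD itself:
\[
\tilde z(t)=z_n\qquad\text{for }t_n\le t<t_{n+1}.
\]
Put $Z_n=X_n-Y(t_n)$. Because SGD and $(Y,v)$ use the same coefficients, their comparison involves no Gronwall factor.

\begin{proposition}[SGD is an approximate solution]\label{prop:approx}
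Let $T\ge1$ and $\delta\in(0,1]$, and let $y$ be deterministic with $\|y\|_K\le C$. With probability at least $1-CTe^{-cd\delta^2}$,
\[
|z(t)-\tilde z(t)|\le\delta\quad\text{and}\quad|\ip{y,Z_n}_K|\le\delta\qquad\text{for all }t,\,t_n\le T\wedge t_{\vartheta'} .
\]
\end{proposition}

We may assume $T\le e^{c_0d}$ for a small $c_0$, and that $d\delta^2$ is large, since otherwise the claim is empty. Let $\nu$ be the minimum of $\vartheta'$ and the first $n$ with $\bar v(t_n)>M+1$. Then $\bar v\le M+2$ on $[0,t_\nu]$, so Lemma \ref{lem:memory} holds there with deterministic constants. Call a process $Q_n$ \emph{negligible} if
\[
\big\|\sup\{|Q_n|:\ n\le\nu,\ t_n\le T\}\big\|_{L^p}\le CT^{1/p}\sqrt{p/d}\qquad\text{for all }1\le p\le d .
\]

\subsection{Martingales with anticipating weights}
In this section we write $A_n$ for $A_{t_n}$, and $x_{n,j}=A_n-A_{j+1}$. Note that $A_{j+1}$ is $\cF_j$-measurable. For $x\ge-C$ and $l\in\{1,2\}$, and for every real $u$,
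\begin{equation}\label{eq:kernel}
\|K^le^{-xK}\|\le\frac{C}{(1+|x|)^l},\qquad \sum_{j<\nu}\frac{s_j}{(1+|u-A_{j+1}|)^2}\le C .
\end{equation}
The first bound follows by maximizing over $\lambda\in[0,\Lambda]$. The second holds because, by \eqref{eq:memory}, the times at which $A$ lies in a given unit interval form a set of diameter at most $C$. These two bounds take the place of a spectral gap.

\begin{lemma}\label{lem:weights}
For matrices $P$ that are functions of $K$, let $D_j(P)$ be $\cF_{j+1}$-measurable and linear in $P$. Suppose that on $\{j<\nu\}$ we have $\E_jD_j(P)=0$ and $\|D_j(P)\|_{\psi_1}\le Cs_j\|P\|$. Then $\sum_{j<n}D_j(Ke^{-bx_{n,j}K})$ is negligible for $b\in\{1,2\}$.
\end{lemma}

\begin{proof}
The weights depend on the future only through the scalar $A_n$. For an integer $l$ and $u\in[l,l+1]$, set
\[
\mathcal M^l_n(u)=\sum_{j<n\wedge\nu}\mathbf 1\{A_{j+1}\le l+C_0\}\,D_j\big(Ke^{-b(u-A_{j+1})K}\big).
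\]
For large $C_0$, \eqref{eq:memory} shows that the sum in the lemma equals $\mathcal M^l_n(A_n)$ with $l=\lfloor A_n\rfloor$. For fixed $u$, both $\mathcal M^l(u)$ and $\partial_u\mathcal M^l(u)$ are martingales. By \eqref{eq:kernel}, they satisfy \eqref{eq:bern} with $\sigma_j=Cs_j\mathbf 1\{j<\nu\}/(1+|l-A_{j+1}|)$. Now apply Minkowski's inequality to
\[
\sup_{n,u}|\mathcal M^l_n(u)|\le\sup_n|\mathcal M^l_n(l)|+\int_l^{l+1}\sup_n|\partial_u\mathcal M^l_n(u)|\dif u .
\]
The left side has $L^p$ norm at most $C\sqrt{p/d}$. Only integers $|l|\le CT$ can occur, and summing $p$-th powers over them finishes the proof.
\end{proof}

\subsection{Doob decomposition and error bounds}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Compare the mean SGD step with the exact linear flow over the time $s_j$. For $j<\nu$ this gives
\begin{equation}\label{eq:doob}
Z_{j+1}=\hat Z_j-s_j\zeta_j,\qquad \hat Z_j=e^{-s_j\alpha(z_j)K}Z_j+s_j^2K^2\mathcal E_j,\qquad Z_0=0 .
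\end{equation}
Here $\mathcal E_j$ is a bounded function of $K$ applied to $\alpha(z_j)X_j-\Xs\beta(z_j)$. Both $\mathcal E_j$ and $\hat Z_j$ are $\cF_j$-measurable, with $K$-norm at most $C$.

\smallskip\noindent\emph{Linear statistics.} Iterating \eqref{eq:doob},
\[
\ip{y,Z_n}_K=\sum_{j<n}s_j^2\ip{y,K^2e^{-x_{n,j}K}\mathcal E_j}_K-\sum_{j<n}s_j\ip{Ke^{-x_{n,j}K}y,\zeta_j}.
\]
The first sum is $O(1/d)$ by \eqref{eq:kernel}. The second is negligible by Lemma \ref{lem:weights} and \eqref{eq:basic}. So $\ip{y,Z_n}_K$ is negligible, with constants uniform over $\|y\|_K\le C$.

\smallskip\noindent\emph{The cross term.} The vector $Y(t_n)$ is random, so we write it as a mixture of deterministic vectors. Let $\varphi(K)y$ be one of its summands from Lemma \ref{lem:memory}. Put $y_\lambda=\lambda^{-1/2}\mathbf 1_{(0,\lambda]}(K)y$, so that $\|y_\lambda\|_K\le\|y\|\le\Lambda$. Modulo $\ker K$,
\[
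\varphi(K)y=\varphi(\Lambda)y-\int_0^\Lambda\lambda^{1/2}\varphi'(\lambda)\,y_\lambda\dif\lambda .
\]
Consequently,
\[
|\ip{\varphi(K)y,Z_n}_K|\le C|\ip{y,Z_n}_K|+C\int_0^\Lambda\lambda^{-1/2}|\ip{y_\lambda,Z_n}_K|\dif\lambda .
\]
By Minkowski's inequality, $\ip{Y(t_n),Z_n}_K$ is negligible.

\smallskip\noindent\emph{The quadratic term.} Let $P_j=Ke^{-2x_{n,j}K}$. Telescoping $Z_{j+1}^TP_jZ_{j+1}$ and using \eqref{eq:doob},
\begin{equation}\label{eq:quad}
\|Z_n\|_K^2=\sum_{j<n}\Big(-2s_j\ip{P_j\hat Z_j,\zeta_j}+s_j^2\zeta_j^TP_j\zeta_j+O\big(s_j^2\|KP_j\|\big)\Big).
\end{equation}
The first sum is negligible by Lemma \ref{lem:weights}. The last is $O(1/d)$ by \eqref{eq:kernel}.

For the middle sum, write $a_{j+1}$ as $K^{1/2}$ times a standard Gaussian vector. The factor $g_j$ depends on that vector only through its projection on a subspace of dimension at most $k+1$. Splitting off this projection gives, for every fixed function $P$ of $K$,
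\[
\E_j\,\zeta_j^TP\zeta_j=I(z_j)\tr(PK)+O(\|KP\|).
\]
Insert the indicator $\chi_j$ of $\{\|a_{j+1}\|^2\le2d\}$ into the middle sum of \eqref{eq:quad}. By \eqref{eq:HW}, this changes nothing outside an event $\mathcal B$ of probability at most $CTde^{-cd}$. By Cauchy--Schwarz and \eqref{eq:basic}, we can write, simultaneously for all such $P$,
\[
s_j^2\chi_j\,\zeta_j^TP\zeta_j=D_j(P)+\frac{2\eta}{d}s_jh(z_j)\tr(PK)+O\big(s_j^2\|KP\|+e^{-cd}\|P\|\big),
\]
where $D_j(P)$ is the left side minus its conditional mean. The left side is at most $s_j^2\|P\|(4dg_j^2+C)$ in absolute value, so Lemma \ref{lem:weights} applies to $D_j$. With $P=P_j$, the errors sum to $O(1/d)$. By \eqref{eq:duhamel}, the main terms sum to $(1+O(1/d))\,\bar v(t_n)$. Thus, outside $\mathcal B$, the process $\|Z_n\|_K^2-\bar v(t_n)$ agrees with a negligible one.

\smallskip\noindent\emph{Conclusion.} Outside $\mathcal B$, both $(\Xs)^TKZ_n$ and $\|X_n\|_K^2-\|Y(t_n)\|_K^2-\bar v(t_n)$ agree with negligible processes. Apply Markov's inequality with $p$ a small multiple of $d\delta^2$. With probability at least $1-CTe^{-cd\delta^2}$, these processes and $\ip{y,Z_n}_K$ are at most a small multiple of $\delta$ for $n\le\nu$ and $t_n\le T$.

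On this event we cannot have $\nu<\vartheta'$ with $t_\nu\le T$, since then $\bar v(t_\nu)\le\|X_\nu\|_K^2+\delta\le M+1$. The proposition follows, because $w=q-|m|^2$ and $z(t)$ moves by $O(1/d)$ in one step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
By Lemma \ref{lem:apriori}, we may assume $\vartheta'\wedge e^{cd}=\vartheta\wedge e^{cd}$. Apply Proposition \ref{prop:approx} with a small constant $\delta$ and $T=e^{c'd}$. Then $(Y,v)$ is a $\delta$-approximate solution on $[0,T\wedge t_\vartheta]$, in the closed $w_*/2$-neighborhood $\cC$ of $\{w\ge w_*,\ q\le M\}$. Every step lasts at least $c/d$. So Proposition \ref{prop:stab}(b) with $\iota=\eps/2$ gives the first claim. Both claims are immediate if $t_\vartheta\le t_*$.

On $[0,t_*]$, the driving path lies in a compact set independent of $M$. By \eqref{eq:duhamel}, the bound on $F(t_*)$ in Proposition \ref{prop:stab} therefore holds with a constant $F_0$ independent of $M$. Choose $M\ge M_0$ so that $\Phi>F_0+1$ on $\{q\ge M-1\}$, and then choose $\delta$. Proposition \ref{prop:stab}(a) gives $\Phi(z(t))\le F(t)\le F_0+1$ for $t\ge t_*$. Hence $q<M-1$ at $z(t)$, and $q\le M$ at $\tilde z(t)$.
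\end{proof}

\section{Optimization}\label{sec:opt}

We now prove Theorem \ref{thm:pr}. The step-size is $s=\eta/d$. By Proposition \ref{prop:crit}, we can choose $M$ as in the second part of Theorem \ref{thm:sgd}, so that $\vartheta\wedge e^{cd}=N_\eps\wedge e^{cd}$. Set
\[
\ell=\log\log d,\qquad \delta=\ell/\sqrt d .
\]
The \emph{good event} is that Lemma \ref{lem:apriori} and Theorem \ref{thm:sgd} hold, and that Proposition \ref{prop:approx} holds with this $\delta$ and $T=(\log d)^2$. Its probability tends to $1$.

The matrix $L$ in \eqref{eq:L} is a rank-one perturbation of $-\alpha_\circ K\preceq0$, so it has at most one positive eigenvalue. If $\eta<16/\pi^2$, then $\ip{\Xs,L\Xs}=b_\circ-\alpha_\circ>0$. Hence $c\le\kappa\le C$.

\subsection{Random initialization}
With probability tending to $1$, a random $X_0$ satisfies $\|X_0\|\le\Lambda$ and $w_0\ge1/\Lambda$, after enlarging $\Lambda$. So no restart is needed. Furthermore,
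\[
\E\sup_{x\ge-C}|\ip{\Xs,Ke^{-xK}X_0}|\le\int_{-C}^\infty\E|\ip{K^2e^{-xK}\Xs,X_0}|\dif x\le\frac{C'}{\sqrt d}
\]
by \eqref{eq:kernel}. We add to the good event that this supremum is at most $\delta$.

Let $U=Y-e^{-A_tK}X_0$. Then $U(0)=0$, and the first coordinate of $\tilde z$ is $\tilde m=\ip{K\Xs,U}+O(\delta)$. Since $\beta=bm$,
\[
\dot U=L(\tilde z)U+O(\delta),\qquad L(z):=b(z)K\Xs(\Xs)^TK-\alpha(z)K .
\]
The matrix $L(z)$ is symmetric, and $\|L(z)-L\|\le C|z-z_\circ|$ on $\cC$. Hence, for $t\le t_\vartheta\wedge(\log d)^2$,
\begin{equation}\label{eq:growth}
|\tilde m(t)|\le C\delta(1+t)\exp\Big(\max(\kappa,0)\,t+C\int_0^t|\tilde z(u)-z_\circ|\dif u\Big).
\end{equation}
Also $h(0,w)\ge\frac12(1-4/\pi^2)>\frac14$ by \eqref{eq:pr}. So $\vartheta$ cannot occur while $\tilde m=o(1)$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:pr}(a)]
The only critical point is $z_\circ$. By Proposition \ref{prop:stab}(b), the integral in \eqref{eq:growth} is at most $\iota't+C(\iota')$ for every $\iota'>0$. For $\iota'$ small, this gives $\tilde m=o(1)$ up to time $(1-\iota)\log d/(2\kappa)$. Dividing by $s$ gives the claim.
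\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pr}(b)]
The point $z_\circ$ is a strict local minimum of $\Phi$. Decreasing $\eps$, we may assume that the closed $\eps$-ball around $z_\circ$ lies in $\cU\cap\{h>1/4\}$. We may also assume that $\Phi\ge\Phi(z_\circ)+3\iota'$ on the circle of radius $\eps/2$, for some $\iota'>0$.

Fix a large constant $T$. By \eqref{eq:growth}, $\tilde m=o(1)$ on $[0,T]$, and $t_\vartheta>T$. By \eqref{eq:Fdot}, there is $u\in[t_*,T]$ with $\cD(u)\le C/T$. Recall that $z_\circ$ is the only critical point with $m=0$. For $T$ large, Lemma \ref{lem:diss} and compactness therefore give
\[
|z(u)-z_\circ|<\eps/2,\qquad F(u)\le\Phi(z_\circ)+\iota' .
\]
Now apply Proposition \ref{prop:approx} with a small constant tolerance and an exponentially long horizon. By Proposition \ref{prop:stab}(a), $\Phi(z(t))\le F(t)\le\Phi(z_\circ)+2\iota'$ for $u\le t\le t_\vartheta\wedge e^{cd}$. The continuous path $z(t)$ thus never reaches the circle. The iterates stay in the $\eps$-ball, where $\vartheta$ cannot occur.
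\end{proof}

\subsection{Escape from an arbitrary initialization}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:pr}(a)]
Let $\omega$ be a unit eigenvector of $L$ for $\kappa$. The eigenvalue equation shows that $\omega=Ky_\omega$ with $\|y_\omega\|\le C$. Also $\kappa\le b_\circ\ip{\Xs,\omega}_K^2$, so $\|\omega\|_K\ge c$. We include the choices $y=\omega$ and $y=y_\omega$ in the good event, so that
\begin{equation}\label{eq:omega}
|\ip{\omega,Z_n}_K|\le\delta,\qquad|\ip{\omega,Z_n}|\le\delta .
\end{equation}
Let $n_0=\lceil\sqrt{\log d}/s\rceil$, $T_0=sn_0$, and $T_1=T_0+(1+\iota)\log d/(2\kappa)$. Let $E$ be the intersection of the good event with $\{t_\vartheta>T_1+T_0\}$. Since $\iota$ is arbitrary, it suffices to show that $\Pr(E)\to0$.

\smallskip\noindent\emph{Step 1: on $E$, the run sits at the saddle.}
By \eqref{eq:Fdot}, for $t_*\le u\le t\le T_1+T_0$,
\begin{equation}\label{eq:budget}
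F(t)+c\int_u^t\cD\le F(u)+d^{-1/2}.
\end{equation}
So each of $[t_*,T_0]$ and $[T_1,T_1+T_0]$ contains a time at which $\cD\le C/T_0$. Since $z_\circ$ is the only critical point and is nondegenerate, $|z-z_\circ|\le C|\nabla\Phi(z)|$ on $\cC$. By Lemma \ref{lem:diss}, $|F-\Phi(z_\circ)|\le CT_0^{-1/2}$ at both times.

Applying \eqref{eq:budget} between these times gives $\int_{T_0}^{T_1}G\le CT_0^{-1/2}$. As $G$ is Lipschitz, $G\le CT_0^{-1/4}$ on $[T_0,T_1]$. Put $\eps_d=T_0^{-1/8}$, and note that $\eps_d\ell^C\to0$ for every $C$. At $z_\circ$ we have $\alpha>0$, $\beta=0$ and $\eta h/\alpha=r_\circ^2$. The definition of $G$ now yields
\begin{equation}\label{eq:near}
|z-z_\circ|+\|KY\|+\Big(\frac1d\sum_i\lambda_i^2(v_i-r_\circ^2)^2\Big)^{1/2}\le C\eps_d\qquad\text{on }[T_0,T_1].
\end{equation}

\smallskip\noindent\emph{Step 2: two runs.}
Take a second run, marked with primes, which shares the first $n_0$ samples and uses independent samples afterwards. Then
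\[
\Pr(E\cap E')=\E\big[\Pr(E\mid\cF_{n_0})^2\big]\ge\Pr(E)^2 .
\]
We work on $E\cap E'$. Let $\Delta=(\Delta Y,\Delta v)=(Y-Y',v-v')$, with the norm $\|\Delta\|^2=\|\Delta Y\|^2+\frac1d\sum_i(\Delta v_i)^2$. Note that $\Delta(T_0)=0$.

By \eqref{eq:near}, the order parameters of the two driven pairs differ by
\[
\Delta m=\ip{K\Xs,\Delta Y},\qquad \Delta w=\Delta\bar v+O(\eps_d\|\Delta\|).
\]
At $z_\circ$, \eqref{eq:pr} and \eqref{eq:prab} give $\partial_mh=\partial_m\alpha=\partial_w\beta=0$, $\partial_m\beta=b_\circ$, and $w\,\partial_w\alpha=b_\circ/2$. Subtract the two driven systems and use \eqref{eq:near}. With errors measured in the above norm, we get on $[T_0,T_1]$
\begin{equation}\label{eq:lin}
\dot\Delta=(L\Delta Y,\ L_v\Delta v)+O(\eps_d\|\Delta\|+\delta),\qquad
(L_vu)_i=\lambda_i\big(-2\alpha_\circ u_i+(\eta\alpha_\circ-b_\circ)\bar u\big),
\end{equation}
where $\bar u=\sum\rho_iu_i$. The operator $L_v$ is dissipative. Indeed, $\eta<2$ and $\bar u^2\le\sum\rho_iu_i^2$ give
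\[
\frac1d\sum_iu_i(L_vu)_i=-2\alpha_\circ\sum_i\rho_iu_i^2+(\eta\alpha_\circ-b_\circ)\bar u^2\le0 .
\]
Also $L\preceq0$ on $\omega^\perp$. Let $\Delta_+=|\ip{\omega,\Delta Y}|$, and let $\Delta_-$ be the norm of the part of $\Delta$ orthogonal to $(\omega,0)$. Almost everywhere on $[T_0,T_1]$,
\begin{equation}\label{eq:cone}
\dot\Delta_+\ge\kappa\Delta_+-C(\eps_d\|\Delta\|+\delta),\qquad \dot\Delta_-\le C(\eps_d\|\Delta\|+\delta).
\end{equation}

\smallskip\noindent\emph{Step 3: the noise separates the runs.}
Let $n_1=n_0+\lceil3\log\ell/(\kappa s)\rceil$. On $[T_0,t_{n_1}]$, \eqref{eq:lin} and Gronwall's inequality give $\|\Delta\|\le\ell^C\delta$. Then \eqref{eq:cone} gives $\Delta_-(t_{n_1})\le C\delta\log\ell$.

To bound $\Delta_+$ from below, we return to the iterates. By the eigenvalue equation,
\[
-\ip{\omega,\nabla\cR(X)}=\kappa\ip{\omega,X}+\Xi,\qquad
\Xi=(\beta-b_\circ m)\ip{\omega,\Xs}_K-(\alpha-\alpha_\circ)\ip{\omega,X}_K .
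\]
The remainder $\Xi$ is a smooth function of $(z(X),\ip{\omega,X}_K)$, and its gradient vanishes at $(z_\circ,0)$. By \eqref{eq:omega} and \eqref{eq:near}, these arguments are within $C_2\eps_d$ of $(z_\circ,0)$ for both runs. They differ between the runs by $O(\|\Delta\|+\delta)$. Hence $S_j=\ip{\omega,X_j-X_j'}$ satisfies, for $n_0\le j<n_1$,
\[
S_{j+1}=(1+s\kappa)S_j-s\ip{\omega,\zeta_j-\zeta_j'}+O(s\eps_d\ell^C\delta).
\]
Since $S_{n_0}=0$, we obtain
\begin{equation}\label{eq:W}
\frac{\sqrt d\,S_{n_1}}{(1+s\kappa)^{n_1-n_0}}=-W+O(\eps_d\ell^C),\qquad
W=\sqrt d\sum_{j=n_0}^{n_1-1}\frac{s\,\ip{\omega,\zeta_j-\zeta_j'}}{(1+s\kappa)^{j+1-n_0}} .
\end{equation}

The conditional variance of $\ip{\omega,\zeta_j}$ is
\[
\E_j\big[(|x|-|x^\star|)^2\ip{\omega,a}^2\big]-\ip{\omega,\nabla\cR(X_j)}^2 .
\]
This is a continuous function of the $K$-Gram matrix of $(X_j,\Xs,\omega)$. At $(z_\circ,0)$ the second term vanishes, and $x\sim N(0,r_\circ^2)$ is independent of $(x^\star,\ip{\omega,a})$. The variance there is a deterministic number $\sigma_d^2\le C$, with $\sigma_d^2\ge\operatorname{Var}(|x|)\|\omega\|_K^2\ge c$.

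From the first step $j\ge n_0$ at which either run is outside the $C_2\eps_d$-neighborhood, replace $\ip{\omega,\zeta_j-\zeta_j'}$ in $W$ by independent $N(0,2\sigma_d^2)$ variables. This does not change $W$ on $E\cap E'$. Now $W$ is a sum of martingale differences whose conditional variances add up to $(1+o(1))\eta\sigma_d^2/\kappa$, and whose fourth moments add up to $O(1/d)$. Under these two conditions, the martingale central limit theorem \cite[Corollary 3.1]{HH} shows that $W/\sqrt{\eta\sigma_d^2/\kappa}$ converges in law to $N(0,1)$. This holds along any sequence of admissible instances. Thus $\Pr(|W|\le\ell^{-1/2})\to0$ uniformly.

On $E\cap E'\cap\{|W|>\ell^{-1/2}\}$, we have $|S_{n_1}|\ge\frac12\ell^{3/2}\delta$, by \eqref{eq:W} and $(1+s\kappa)^{n_1-n_0}\sim\ell^3$. With \eqref{eq:omega}, this gives $\Delta_+-\Delta_-\ge2\ell\delta$ at time $t_{n_1}$.

\smallskip\noindent\emph{Step 4: the separation grows.}
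As long as $\Delta_+-\Delta_-\ge\ell\delta$, we have $\|\Delta\|\le2\Delta_+$ and $\delta\le\Delta_+/\ell$. So \eqref{eq:cone} gives
\[
\tfrac{\mathrm d}{\mathrm dt}(\Delta_+-\Delta_-)\ge(\kappa-C\eps_d-C/\ell)(\Delta_+-\Delta_-).
\]
The condition therefore persists until $T_1$, and $\Delta_+(T_1)\ge d^{\iota/2-o(1)}$. This contradicts $\|Y\|,\|Y'\|\le C$. Hence $\Pr(E)^2\le\Pr(|W|\le\ell^{-1/2})\to0$.
\end{proof}

\subsection{Local convergence}

\begin{proof}[Proof of Theorem \ref{thm:pr}(c)]
We may assume that $\eps$ is small. By Proposition \ref{prop:crit} and symmetry, we may also assume $\|X_0-\Xs\|^2\le C\eps$. Put $V=X_n-\Xs$ and $u=x-x^\star=\ip{V,a}$. Then $|g_n|\le|u|$, and $g_n=u$ unless $|x^\star|\le|u|$. Therefore
\[
\E_n[ug_n]\ge\Big(1-2\sqrt{3\Pr(|x^\star|\le|u|\mid\cF_n)}\Big)\|V\|_K^2,\qquad
\E_n[g_n^2\|a\|^2]\le(d+2\Lambda)\|V\|_K^2 .
\]
The probability in this display tends to $0$ with $\|V\|$. Since $\eta<2$ and $K\succeq I_d/\Lambda$, we get $\E_n\|X_{n+1}-\Xs\|^2\le e^{-c/d}\|V\|^2$ whenever $\|V\|^2\le\sqrt\eps$. So $e^{cn/d}\|X_n-\Xs\|^2$, stopped when it exceeds $\sqrt\eps$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $\sqrt\eps$ with probability at most $C\sqrt\eps$.
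\end{proof}

\appendix
\section{Analysis of the phase retrieval potential}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
In polar coordinates, $\Phi=\log h-\eta\log r-\eta\log\cos\phi$. We have $\psi'=\frac2\pi\phi\cos\phi$ and $\psi(\pi/2)=1$. So $h\ge\frac12(r-1)^2$, and $\Phi\to\infty$ as $r\to\infty$. The critical point equations are
\begin{equation}\label{eq:crit}
r(r-\psi)=\eta h,\qquad r\psi'=\eta h\tan\phi .
\end{equation}

\smallskip\noindent\emph{The axis $\phi=0$.}
The second equation holds, and the first is \eqref{eq:root}. It has one positive root, which is simple, and $\partial_r^2\Phi>0$ there. The first equation also gives $r_\circ>2/\pi$, that is, $\alpha_\circ>0$. The mixed second derivative vanishes by symmetry, and
\[
\partial_\phi^2\Phi=\eta-\frac{2r_\circ}{\pi h}=\frac{r_\circ}{h}\Big(r_\circ-\frac4\pi\Big),\qquad b_\circ-\alpha_\circ=\frac{4}{\pi r_\circ}-1 .
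\]
The polynomial in \eqref{eq:root} takes the value $16/\pi^2-\eta$ at $r=4/\pi$. So $r_\circ-4/\pi$ has the sign of $\eta-16/\pi^2$. This proves all the claims about $z_\circ$.

\smallskip\noindent\emph{Off the axis.}
By symmetry, let $0<\phi<\pi/2$. The equations \eqref{eq:crit} force $r-\psi=\chi:=\psi'\cot\phi$, so that
\[
r=r(\phi)=\frac2\pi\Big(\cos\phi+\frac{\phi}{\sin\phi}\Big),\qquad
r'=-\frac{2\cos\phi\,(\phi-\sin\phi\cos\phi)}{\pi\sin^2\phi}<0 .
\]
Then $2h=1-r^2+2r\chi$, and the remaining equation is
\[
1-\frac1\eta=\frac{P(\phi)}{Q(\phi)},\qquad P=r^2-1,\quad Q=2r\chi .
\]
Both $P$ and $Q$ vanish at $\pi/2$, and $P'<0$. With $x=2\phi$, we compute
\[
\frac{Q'}{P'}=1+\frac\chi r-\frac{\psi'}{r'}
=1+\frac{\phi\cos^2\phi}{\phi+\sin\phi\cos\phi}+\frac{\phi\sin^2\phi}{\phi-\sin\phi\cos\phi}
=2+\frac{1-x\cot x}{x^2\csc^2x-1}.
\]
On $(0,\pi)$ we have $1-x\cot x=\sum_{j\ge1}c_jx^{2j}$, with $c_j=2\sum_{n\ge1}(\pi n)^{-2j}>0$. Differentiating the series for $\cot x$ gives $x^2\csc^2x-1=\sum_{j\ge1}(2j-1)c_jx^{2j}$. The last fraction is thus the reciprocal of the mean of $2j-1$ under the weights $c_jx^{2j}$. It is strictly decreasing in $x$, and it tends to $0$ as $x\to\pi$.

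Now $Q/P$ is the average of $Q'/P'$ over $[\phi,\pi/2]$ with weight $|P'|$. So it decreases strictly, with limit $2$ at $\pi/2$. As $\phi\to0$, we have $r\to4/\pi$ and $\chi\to2/\pi$, so $P/Q\to1-\pi^2/16$. Hence the value of $\eta$ for which $(r(\phi),\phi)$ is critical increases strictly from $16/\pi^2$ to $2$. This completes (a) and (b).

\smallskip\noindent\emph{Comparison with the distance.}
We have
\[
2h=(r-1)^2+2r(1-\psi),\qquad \min_\pm\|X\pm\Xs\|_K^2=(r-1)^2+2r(1-|\sin\phi|).
\]
The ratio $(1-\psi)/(1-|\sin\phi|)$ is the average of $2u/\pi$ over $[|\phi|,\pi/2]$ with weight $\cos u$. It increases with $|\phi|$ from $1-2/\pi$ to $1$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AKLS} L.~Arnaboldi, F.~Krzakala, B.~Loureiro and L.~Stephan. Escaping mediocrity: how two-layer networks learn hard generalized linear models with SGD. arXiv:2305.18502.

\bibitem{BGJ} G.~Ben Arous, R.~Gheissari and A.~Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030.

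\bibitem{Benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.

\bibitem{BLMI} G.~Braun, B.~Loureiro, H.~Q.~Minh and M.~Imaizumi. Fast escape, slow convergence: learning dynamics of phase retrieval under power-law data. arXiv:2511.18661.

\bibitem{BMI} G.~Braun, H.~Q.~Minh and M.~Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. arXiv:2503.23642.

\bibitem{CS} P.~Chaudhari and S.~Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. \emph{ICLR}, 2018.

\bibitem{CPPS} E.~Collins-Woodfin, C.~Paquette, E.~Paquette and I.~Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977.

\bibitem{HighLine} E.~Collins-Woodfin, I.~Seroussi, B.~Garc\'ia Malaxechebarr\'ia, A.~Mackenzie, E.~Paquette and C.~Paquette. The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms. \emph{NeurIPS}, 2024.

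\bibitem{FW} Z.~Fan and L.~Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

\bibitem{Goldt} S.~Goldt, M.~Advani, A.~Saxe, F.~Krzakala and L.~Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. \emph{NeurIPS}, 2019.

\bibitem{HH} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade and M.~Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.

\bibitem{JKO} R.~Jordan, D.~Kinderlehrer and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.

\bibitem{Kifer} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.} 40, 1981.

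\bibitem{LGL} G.~Li, Y.~Gu and Y.~M.~Lu. Phase retrieval using iterative projections: dynamics in the large systems limit. \emph{Allerton Conference}, 2015.

\bibitem{Loj} S.~\L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.

\bibitem{Mori} T.~Mori, L.~Ziyin, K.~Liu and M.~Ueda. Power-law escape rate of SGD. arXiv:2105.09557.

\bibitem{NI} S.~Nishiyama and M.~Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320.

\bibitem{PLPP} C.~Paquette, K.~Lee, F.~Pedregosa and E.~Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. arXiv:2102.04396.

\bibitem{Polyak} B.~T.~Polyak. Minimization of unsmooth functionals. \emph{USSR Comput. Math. Math. Phys.} 9, 1969.

\bibitem{SS} D.~Saad and S.~Solla. Exact solution for on-line learning in multilayer neural networks. \emph{Phys. Rev. Lett.} 74, 1995.

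\bibitem{TV} Y.~S.~Tan and R.~Vershynin. Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval. arXiv:1910.12837.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{YO} Y.~Yoshida and M.~Okada. Data-dependence of plateau phenomenon in learning with neural network: statistical mechanical analysis. \emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
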